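# Minimax regret for linear MDPs in nearly linear time: The case of TD updates with uniform replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exploration in episodic linear Markov decision processes with $d$ features, $A$ actions, horizon $H$ and $K$ episodes. Known algorithms with the optimal regret $\tilde O(d\sqrt{H^3K})$ repeatedly solve least squares problems on the whole history. Their running time exceeds the cost of reading the features by a polynomial in $d$ and $H$. We show that this overhead is unnecessary when the initial state is fixed or i.i.d. Our algorithm has regret $\tilde O(d\sqrt{H^3K}+d^4H^4)$ with high probability. Its total running time is nearly linear in the number of nonzero feature entries it sees, so it costs $\tilde O(Ad)$ per step on average, as Q-learning does. We make no eigenvalue or coverage assumption. The algorithm performs one temporal difference (TD) update per transition, and replays a small uniform sample of the past to correct these updates as the value function changes. The leading regret term and the running time are both optimal up to logarithmic factors.

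## 1 Introduction

Provably efficient reinforcement learning (RL) with linear features usually has a regression in its inner loop. Given transitions $(s_i,a_i,r_i,s_i')$ with features $\phi_i\in\mathbb R^d$, weights $\omega_i$, and a next-stage value estimate $V$, least squares value iteration (LSVI) solves
$$\sum_i\omega_i\phi_i\big(r_i+V(s_i')-\phi_i^\top\theta\big)=\lambda\theta. \tag{1}$$
It then adds a bonus proportional to $\|\phi\|_{\Lambda^{-1}}$, where $\Lambda=\lambda I+\sum_i\omega_i\phi_i\phi_i^\top$. In a linear Markov decision process (MDP) [12], a refinement of this scheme attains the minimax regret $\tilde O(d\sqrt{H^3K})$ [8].

The scheme is expensive in three ways. Forming $\Lambda$ costs $d^2$ per transition. Evaluating the bonus costs $d^2$ per action. Finally, whenever $V$ changes, so does every label $r_i+V(s_i')$ in the history. Q-learning, by contrast, does little more than read the features of the current state. For tabular MDPs, minimax regret is attainable at the cost of Q-learning [22]. To our knowledge, the corresponding question for linear MDPs has remained open. We answer it affirmatively.

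We start from an idea of Prashanth, Korda and Munos [16], who studied the evaluation of a fixed policy from a fixed batch. They observed that the least squares system need not be solved exactly. TD updates at uniformly sampled transitions are unbiased for it and cost $O(d)$ each, and the resulting error only has to fall below the statistical error.

This idea does not transfer directly to exploration. Matching the statistical error takes about as many sampled updates as there are data points, while an optimistic learner solves (1) some $\tilde O(dH)$ times. In linear total time, each solve can touch only a fraction $p\approx1/(dH)$ of the data. Using that fraction alone inflates the confidence intervals by $p^{-1/2}$.

We therefore use the sample only to estimate a correction. Let $\Delta_i$ be the TD error of transition $i$ at the time it was observed, and let $\mathcal D$ contain each transition independently with probability $p$. We replace (1) by
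$$\sum_i\omega_i\phi_i\Delta_i+\frac1p\sum_{i\in\mathcal D}\omega_i\phi_i\big(r_i+V(s_i')-\phi_i^\top\theta-\Delta_i\big)=\lambda\theta. \tag{2}$$
The first sum is a running total of TD updates. The variance of the second depends on how far the value estimates have moved since the data were collected. We show that this movement is bounded by the regret bound itself, so sampling contributes only a lower-order term.

We make three contributions. First, we prove a high-probability regret bound for every replay rate $p\le 1/H$, with a leading term that depends on neither $p$ nor $A$. Second, we show that for $p=1/(dH)$ the total running time is nearly linear in the input size. Third, we show that no learner with nontrivial regret can be faster by more than logarithmic factors when features are given as dense arrays.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the results, and Section 5 compares them with known bounds. Section 6 contains the proofs, and Section 7 concludes.

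## 2 Literature review

### 2.1 Previous work related to linear MDPs

Jin et al. [12] introduced LSVI-UCB. The rare-switching rule of [1] reduces its number of policy changes to $\tilde O(dH)$ [7, 19]. Zhou et al. [24] proved the lower bound $\Omega(d\sqrt{H^3K})$. He et al. [8] and Agarwal et al. [3] reached the optimal rate using variance-weighted regression, and variance-aware guarantees are pursued further in [23].

On the computational side, the closest work is by Zanette and Wainwright [21]. Their variant of Q-learning replays policies instead of data, and costs $O(Ad^2)$ per step. Kong et al. [14] subsample the history to construct bonuses and to schedule policy changes.

### 2.2 Previous work related to fast least squares

Offline regression is solvable in input-sparsity time [5]. Jiang et al. [11] maintain a constant-factor approximate solution under row insertions at a similar cost, and give a conditional quadratic lower bound for high accuracy. For linear bandits, sketching [15] lowers the cost at a price that depends on the spectral tail of the data, and rare parameter updates are studied in [20]. In these works an observed label never changes.

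Several of our ingredients are borrowed. Stale updates serve as control variates in SAGA [6], and reference value functions appear in [17, 22]. Our weights combine variance weighting [24] with the uncertainty weighting devised for corrupted bandits [9], as do those of [8, 25]. Estimating $\|\phi\|_{\Lambda^{-1}}$ by a random projection follows [18], and related randomized bonuses appear in [4, 10]. Our variance estimator uses the clipped stochastic gradient descent (SGD) update of [13].

## 3 Optimistic value iteration with uniform replay (*replayUCB*)

### 3.1 Background

An episodic MDP has measurable state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$, a set of $A$ actions, rewards $r_h(s,a)\in[0,1]$, and kernels $P_h(\cdot\mid s,a)$ from stage $h$ to stage $h+1$. We write $P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a)$. The value functions of a policy $\pi$ are $V_h^\pi,Q_h^\pi$, and the optimal ones are $V_h^*,Q_h^*$. All value functions vanish at stage $H+1$. A learner that plays $\pi_k$ in episode $k$, starting from $s_1$, has regret
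$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi_k}(s_1)\big).$$

At a state $s$ of stage at most $H$, the learner receives the vectors $\phi(s,a)\in\mathbb R^d$ as lists of nonzero entries. Let $N(s)=\sum_a(1+\|\phi(s,a)\|_0)$, with $N(s)=0$ at stage $H+1$. The *input size* $N$ is the sum of $N(s)$ over all visits, so
$$KHA\le N\le KHA(d+1).$$
We count real arithmetic operations, square roots, comparisons and coin tosses at unit cost. The notation $\tilde O$ hides powers of $\log(dHAK/\delta)$, where $\delta$ is the failure probability.

### 3.2 Update rule and pseudocode

Given $K$, $\delta\in(0,1)$ and a replay rate $p\in(0,1/H]$, set
$$W=\frac{100\,dHK}{p\,\delta},\qquad \iota=\ln W,\qquad m=\lceil 24\ln A+96\iota\rceil,$$
$$R=800\,\iota\, d\sqrt{H^3K}+10^8\,m\iota^4\,\frac{d^3H^3}{p}, \tag{3}$$
$$\beta=20\sqrt{d\iota},\qquad \kappa=8\sqrt{m\iota HR/p},\qquad \gamma=\sqrt{d/K}.$$
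We have not optimized the constants. Below, $Q_j=(Q_{j,h})_h$ and $V_j=(V_{j,h})_h$ are the estimates used in episode $j$. They are stored through their parameters and evaluated only when needed.

**Algorithm 1 (replayUCB).**

*Initialization.* For each $h$, set $M_h=H^{-2}I$, $b_h=z_h^{(1)}=z_h^{(2)}=0$, $c_h=0$, $\mathcal D_h=\emptyset$, and the cap $\bar Q_h\equiv H-h+1$.

*For $k=1,\dots,K$:*

1. **Cap.** If $k\in\{2,4,8,\dots\}$, set $\bar Q=Q_j$, where $j<k$ minimizes $V_{j,1}(s_1)$.

2. **Plan.** If $k\in\{1,2,4,\dots\}$ or $\max_hc_h\ge1$, do the following for $h=H,\dots,1$.
   - Set $c_h=0$ and $\bar M_h=M_h$. Compute $\bar M_h^{-1}$ and a Cholesky factorization $\bar M_h=LL^\top$.
   - Solve (2), that is,
   $$\theta_h=\bar M_h^{-1}\Big(b_h+\frac1p\sum_{i\in\mathcal D_h}\omega_i\phi_i\big(r_i+V_{h+1}(s_i')-\Delta_i\big)\Big). \tag{4}$$
   - Draw a fresh $m\times d$ matrix $G$ of independent uniform signs, and set $S_h=\sqrt{2/m}\,GL^{-1}$.
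   - Define $V_h(s)=\max_aQ_h(s,a)$, where
   $$Q_h(s,a)=\min\Big\{\bar Q_h(s,a),\ \big(\phi(s,a)^\top\theta_h+\beta\|S_h\phi(s,a)\|\big)_+\Big\}. \tag{5}$$

3. **Act.** Play one episode greedily with respect to $Q$, breaking ties in a fixed order.

4. **Update.** For each $h$, let $(s,a,r,s')$ be the transition at stage $h$ and let $\phi=\phi(s,a)$.
   - *Weight.* For $l=1,2$, let $\hat y^{(l)}$ be $\phi^\top z_h^{(l)}$ clipped to $[0,1]$. Set
   $$\hat v=H^2\big(\hat y^{(2)}-(\hat y^{(1)})^2\big)_+,\qquad \omega=\big(H+\hat v+\kappa\|S_h\phi\|\big)^{-1}.$$
   - *TD update.* Set $\Delta=r+V_{h+1}(s')-Q_h(s,a)$ and add $\omega\Delta\phi$ to $b_h$.
   - *SGD update.* For $l=1,2$, set $y^{(l)}=(V_{h+1}(s')/H)^l$ and add $\gamma(y^{(l)}-\hat y^{(l)})\phi$ to $z_h^{(l)}$.
   - *Uniform sampling.* Draw $\xi\sim\mathrm{Bernoulli}(p)$. If $\xi=1$, store the transition in $\mathcal D_h$ together with $\omega$, $\Delta$ and the features of $s'$. In that case also add $\omega\phi\phi^\top/p$ to $M_h$, and add $\omega\,\phi^\top\bar M_h^{-1}\phi/p$ to $c_h$.

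## 4 Main results for the replayUCB algorithm

**Map of the results.** Theorem 1 bounds the regret and Theorem 2 bounds the cost, for any replay rate. Corollary 3 chooses the rate. Theorem 4 is a lower bound on the cost.

### 4.1 Assumptions

**(A1) Linearity.** There are unknown vectors $\psi_h$ and vectors of signed measures $\mu_h=(\mu_h^1,\dots,\mu_h^d)$ such that $r_h(s,a)=\phi(s,a)^\top\psi_h$ and $P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot)$.

**(A2) Boundedness.** We have $\|\phi(s,a)\|\le1$ and $\|\psi_h\|\le\sqrt d$. Also, $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

**(A3) Initial state.** $\mathcal S_1=\{s_1\}$.

The first two assumptions are the standard ones [12]. An i.i.d. initial state with unknown law reduces to (A3) by prepending a stage with one state, a constant feature and zero reward.

### 4.2 Regret bound

**Theorem 1 (Regret of replayUCB).** *Assume (A1)–(A3), and let $p\in(0,1/H]$. With probability at least $1-\delta/2$,*
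$$\mathrm{Reg}(K)\le\underbrace{800\,\iota\, d\sqrt{H^3K}}_{\text{statistical term}}+\underbrace{10^8\,m\iota^4\,d^3H^3/p}_{\text{replay term}}+1.$$

*Proof.* See Sections 6.1–6.4. ∎

**Remark 1 (Optimality of the rate).** The statistical term matches the lower bound of [24] up to one logarithmic factor. That lower bound uses exponentially many actions. It therefore matters that $A$ enters only the replay term, through $m$.

### 4.3 Computational cost

**Theorem 2 (Cost of replayUCB).** *With probability at least $1-\delta/2$, the algorithm stores at most $2pKH+\iota$ transitions, and its number of operations is*
$$O\big(m\iota^2(1+p\,dH)\,N+m\iota^3(Ad^2H+d^4H^2)\big).$$

*Proof.* See Section 6.5. ∎

**Corollary 3 (Minimax regret in nearly linear time).** *Assume (A1)–(A3). For every $K$ there is a learner that, with probability at least $1-\delta$, uses $\tilde O(N)$ operations and satisfies*
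$$\mathrm{Reg}(K)=O\Big(d\sqrt{H^3K}\,\log\frac{2dHK}{\delta}\Big)+\tilde O(d^4H^4).$$

*Proof.* If $K\ge d^4H$, run replayUCB with $p=1/(dH)$. Then $Ad^2H+d^4H^2\le2N$, and the two theorems give the claim. If $K<d^4H$, any fixed policy has regret at most $d^4H^2$. ∎

**Remark 2 (Memory).** The choice $p=\min\{1/(dH),\,d^2H^{3/2}/\sqrt K\}$ preserves both bounds up to factors hidden in $\tilde O$. It stores only $\tilde O(d^2H^{5/2}\sqrt K)$ transitions.

### 4.4 Lower bound on the cost

**Theorem 4 (The features must be read).** *Let $A,d,H\ge2$, and suppose the learner sees a state only by querying entries of its $A\times d$ feature array. There is an MDP satisfying (A1)–(A3) on which any learner with expected regret at most $K(H-1)/8$ makes at least $K(H-1)A(d-1)/8$ queries in expectation.*

*Proof.* See Section 6.6. ∎

## 5 Recent works: A comparison

The table gives regret bounds and the operation counts of direct implementations, for dense features and large $K$. Logarithmic factors are omitted.

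| Algorithm | Regret | Operations |
|---|---|---|
| LSVI-UCB [12] | $\sqrt{d^3H^4K}$ | $d^2AHK^2$ |
| Rarely switching LSVI-UCB [7, 19] | $\sqrt{d^3H^4K}$ | $d^3AH^2K$ |
| Stabilized Q-learning [21] | $\sqrt{d^3H^4K}$ | $d^2AHK$ |
| LSVI-UCB++ [8] | $d\sqrt{H^3K}+d^7H^8$ | $d^4AH^3K$ |
| replayUCB | $d\sqrt{H^3K}+d^4H^4$ | $dAHK$ |

- Relative to [8], we keep the optimal leading term and reduce the cost by a factor $d^3H^2$. Relative to [21], we reduce the cost by a factor $d$ and the leading regret term by a factor $\sqrt{dH}$.
- The algorithm of [8] takes a minimum over all past value estimates, and maintains pessimistic estimates and upper confidence bounds on variances. Our weights tolerate errors that are small only in total. As a result, $O(\log K)$ past estimates and an SGD variance estimate suffice.
- The analyses in [8, 12] allow an adversarial initial state in each episode. Ours does not, because the choice of the cap uses (A3).

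## 6 Proofs

A subscript $k$ or $i$ marks an object in force, or observed, in that episode. The symbol $\mathbb E^\pi$ denotes expectation over a fresh trajectory of $\pi$, with all functions and sets held fixed. Define
$$u_{k,h}=\|\phi_{k,h}\|_{\bar M_{k,h}^{-1}},\qquad \hat u_{k,h}=\|S_{k,h}\phi_{k,h}\|,\qquad g_k=V_{k,1}(s_1)-V_1^{\pi_k}(s_1),$$
$$e_{k,h}=\big(|Q_{k,h}-Q_h^*|+P_h|V_{k,h+1}-V_{h+1}^*|\big)(s_{k,h},a_{k,h}),$$
$$\bar y^{(l)}_{k,h}=P_h\big[(V^*_{h+1}/H)^l\big](s_{k,h},a_{k,h}),\qquad v_{k,h}=H^2\big(\bar y^{(2)}_{k,h}-(\bar y^{(1)}_{k,h})^2\big).$$
Thus $v_{k,h}$ is the conditional variance of $V_{h+1}^*(s_{k,h+1})$.

When $h$ is fixed we drop it, and write $\mathbb E_i$ for expectation given everything up to the choice of $a_{i,h}$. Under $\mathbb E_i$, the quantities $\phi_i,\omega_i,\hat y_i^{(l)}$ are fixed, and $\xi_i$ is independent of $s_{i,h+1}$. Put
$$\eta_i(f)=f(s_{i,h+1})-P_hf(s_{i,h},a_{i,h}),\qquad Y_i(V)=\Delta_i+\frac{\xi_i}{p}\big(\eta_i(V)-\Delta_i\big).$$

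The following bounds always hold:
$$0\le Q_{k,h}\le H-h+1,\quad |\Delta_i|\le H,\quad \omega_i\le\frac1H,\quad \frac{I}{H^2}\preceq M_h\preceq\Big(\frac1{H^2}+\frac K{Hp}\Big)I. \tag{6}$$
In particular $u_i\le H$. For a fixed $V$ with values in $[0,H]$, we have $\mathbb E_iY_i(V)=0$ and $|Y_i(V)|\le2H/p$. The parameters satisfy $\iota\ge4.6$, $m\ge441$, and
$$R\ge800\,dH\sqrt{K\iota},\qquad \kappa\ge16\,md\iota^2H/p. \tag{7}$$

We use three standard inequalities for an adapted sequence $(X_i)$ with conditional expectations $\mathbb E_i$, at a level $\ell>0$.

- **(M1)** If $X_i$ lies in a predictable interval of length $B$, then with probability at least $1-2e^{-2\ell}$, we have $|\sum_{i\le n}(X_i-\mathbb E_iX_i)|\le B\sqrt{n_0\ell}$ for all $n\le n_0$.
- **(M2)** If $\mathbb E_iX_i=0$ and $t|X_i|\le1$ for a constant $t>0$, then with probability at least $1-e^{-\ell}$, we have $\sum_{i\le n}X_i\le t\sum_{i\le n}\mathbb E_iX_i^2+\ell/t$ for all $n$.
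- **(M3)** If $0\le X_i\le B$, then each of the following holds for all $n$ with probability at least $1-e^{-\ell}$:
$$\text{(a)}\ \sum_{i\le n}\mathbb E_iX_i\le2\sum_{i\le n}X_i+2B\ell,\qquad\text{(b)}\ \sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_iX_i+B\ell.$$

The first is the maximal Azuma–Hoeffding inequality. The others follow from Ville's inequality, using $e^y\le1+y+y^2$ on $[-1,1]$, and $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$.

### 6.1 The good event

**Step 1 (Sketches).** A sketch with $m$ rows need not be accurate at every state. We show that its failures are almost unreachable.

Let $\nu_1$ be the point mass at $s_1$, and let $\nu_{h+1}=\sum_{j}|\mu_h^j|$. By (A2), each $\nu_h$ has mass at most $d^{3/2}$, and $P_h(\cdot\mid s,a)\le\nu_{h+1}$ for all $(s,a)$.

Call $s\in\mathcal S_h$ *bad* for a plan if some $\phi=\phi(s,a)$ violates
$$\|\phi\|_{\bar M_h^{-1}}\le\|S_h\phi\|\le2\|\phi\|_{\bar M_h^{-1}}.$$
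For a fixed unit vector $x$, we have $\|Gx\|^2/m\in[1/2,3/2]$ except with probability at most $2e^{-m/24}$ [2]. Since $G$ is drawn after $\bar M_h$ is fixed, a given state is bad with conditional probability at most $2Ae^{-m/24}\le2W^{-4}$.

Let $\mathcal B_h$ be the set of stage-$h$ states that are bad for at least one plan. There are at most $K$ plans, so Fubini's theorem gives
$$\mathbb E\sum_h\nu_h(\mathcal B_h)\le2HKd^{3/2}W^{-4}\le W^{-2}.$$
The sketches of an episode are fixed before it starts. Hence a given episode visits a state that is bad for its plan with probability at most $W^{-2}$. By Markov's inequality and a union bound, the following fails with probability at most $2/W$.

**(E1)** $\sum_h\nu_h(\mathcal B_h)\le1/W$, and $u_{k,h}\le\hat u_{k,h}\le2u_{k,h}$ for all $k,h$.

**Step 2 (Bounded martingales).**

**(E2)** The conclusion of (M1), with $\ell=\iota$, holds for each of these sequences:

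- each coordinate of $\phi_{i,h}$ ($B=2$), each $e_{i,h}$ ($B=2H$), and $\sum_hv_{i,h}$ ($B=H^3$), conditioning on the history through the planning step of episode $i$, with $n_0=K$;
- each $y_{i,h}^{(l)}(\hat y_{i,h}^{(l)}-\bar y_{i,h}^{(l)})$ under $\mathbb E_i$, with $B=1$ and $n_0=K$;
- the single sequence $(V_{i,h+1}-V_{h+1}^{\pi_i})(s_{i,h+1})$, ordered by time over all $(i,h)$, with $B=2H$ and $n_0=KH$.

There are at most $6dH$ sequences, so (E2) fails with probability at most $12dH/W^2\le1/W$.

**(E3)** For each $h$, the conclusion of (M3a) holds for $\xi_i\min\{1,\omega_iu_i^2/p\}$, with $B=1$ and $\ell=2\iota$.

This fails with probability at most $H/W^2$.

**Step 3 (Nets).** The cap changes only at powers of two. Every $V_{k,h+1}$ therefore has the form
$$s\mapsto\max_a\min\Big\{H-h,\ \min_{j\le q}\big(\phi(s,a)^\top\theta^j+\|B^j\phi(s,a)\|\big)_+\Big\},$$
where $q=1+\lfloor\log_2K\rfloor\le1.45\iota$ and $B^j\in\mathbb R^{m\times d}$. By (4) and (6),
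$$\|\theta^j\|\le3H^2K/p\le W^2,\qquad\|B^j\|_F\le\beta H\sqrt{2d}\le W^2.$$
Cover each of these balls at resolution $1/(2W)$. This gives a deterministic $1/W$-net $\mathcal V_h$ in the supremum norm, consisting of functions with values in $[0,H]$, such that
$$\ln|\mathcal V_h|\le q(m+1)d\ln(1+4W^3)\le5.8(m+1)d\iota^2\le6md\iota^2-4d\iota.$$
Let $\mathcal N$ be a $1/W$-net of the ball $\{\|x\|\le H\}$, contained in that ball, with $|\mathcal N|\le W^{2d}$.

Fix $h$, $x\in\mathcal N$ and $V\in\mathcal V_h$. With the predictable indicator $I_i=\mathbf 1\{\omega_i|x^\top\phi_i|\le2/\kappa\}$, define
$$X_i=I_i\,\omega_i\,x^\top\phi_i\;Y_i(V^*_{h+1}),\qquad X_i'=I_i\,\omega_i\,x^\top\phi_i\;\frac{\xi_i}p\,\eta_i(V-V^*_{h+1}),\qquad Z_i=I_i\frac{\xi_i}p\,\omega_i(x^\top\phi_i)^2.$$
Both $X_i$ and $X_i'$ are martingale differences. By (7), they are bounded in absolute value by $4H/(p\kappa)\le1/(4md\iota^2)$. Also $0\le Z_i\le2H/(p\kappa)\le1/(8d\iota)$.

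**(E4)** For all $h,x,V$, the following conclusions hold:

- (M2) for $X_i$, with $t=\sqrt{d\iota}/2$ and $\ell=4d\iota$;
- (M2) for $X_i'$, with $t=2m\iota\sqrt{d\iota}$ and $\ell=6md\iota^2$;
- (M3a) for $Z_i$, with $B=1/(8d\iota)$ and $\ell=4d\iota$.

Only $X_i'$ depends on $V$, so (E4) fails with probability at most $3H/W^2$.

Altogether, (E1)–(E4) hold with probability at least $1-4/W\ge1-\delta/2$. We assume them through Section 6.4.

### 6.2 Two lemmas

An *epoch* is the block of episodes that use one plan. Let $c_h^j$ be the value of $c_h$ at the end of epoch $j$.

**Lemma 5.** *There are always at most $3dH\iota$ plans. On the good event, $\sum_k\omega_{k,h}u_{k,h}^2\le8d\iota$ for each $h$.*

*Proof.* At the end of epoch $j$ we have $c_h^j=\operatorname{tr}(\bar M_h^{-1}(M_h-\bar M_h))$, so $\det M_h\ge(1+c_h^j)\det\bar M_h$. By (6),
$$\sum_j\ln(1+c_h^j)\le d\ln(1+KH/p)\le d\iota.$$
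Each stage thus triggers at most $d\iota/\ln2$ plans. Adding the plans at powers of two proves the first claim.

By (E1), $\omega_iu_i\le1/\kappa$, so $\omega_iu_i^2/p\le H/(p\kappa)\le1$. Hence $c_h^j\le2$, which implies $c_h^j\le2\ln(1+c_h^j)$. It follows that $\sum_i\xi_i\omega_iu_i^2/p=\sum_jc_h^j\le2d\iota$. Now (E3) gives $\sum_i\omega_iu_i^2\le4d\iota+4\iota$. ∎

Let $Q$ satisfy $0\le Q_h\le H-h+1$, and put $V_h=\max_aQ_h$. Call $Q$ *valid from stage $h$* if
$$Q_l(s,a)\ge r_l(s,a)+P_lV_{l+1}(s,a)\qquad\text{for all } l\ge h,\ s\notin\mathcal B_l\text{ and all } a.$$
Call it *valid* if it is valid from stage 1. The next lemma shows that the initial value of a valid $Q$ controls its error along every good policy.

**Lemma 6.** *Let $\pi$ be any policy.*

*(i) If $Q$ is valid from stage $h$, then $\mathbb E^\pi(V_h^*-V_h)_+$ and $\mathbb E^\pi(Q_h^*-Q_h)_+$ are at most $H/W$.*

*(ii) If $Q$ is valid, then for each $h$, both $\mathbb E^\pi|V_h-V_h^*|$ and $\mathbb E^\pi|Q_h-Q_h^*|$ are at most $V_1(s_1)-V_1^\pi(s_1)+1/K$.*

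*Proof.* For $l\ge h$ we have
$$Q_l^*-Q_l\le H\mathbf 1_{\mathcal B_l}+P_l(V^*_{l+1}-V_{l+1}),\qquad V_l^*-V_l\le\max_a(Q_l^*-Q_l).$$
By backward induction, both differences at stage $h$ are at most $H\mathbf 1_{\mathcal B_h}+H\sum_{l>h}\nu_l(\mathcal B_l)$. The law of $s_h$ is dominated by $\nu_h$, so (E1) proves (i).

For (ii), validity gives
$$\mathbb E^\pi(V_l-V_l^\pi)\ \ge\ \mathbb E^\pi(Q_l-Q_l^\pi)\ \ge\ \mathbb E^\pi(V_{l+1}-V_{l+1}^\pi)-H\nu_l(\mathcal B_l).$$
Hence all these expectations are at most $V_1(s_1)-V_1^\pi(s_1)+H/W$. Replacing $V^\pi,Q^\pi$ by $V^*,Q^*$ only decreases them. Finish with the identity $|y|=y+2(-y)_+$, part (i), and $3H/W\le1/K$. ∎

### 6.3 The inductive argument

Write $\theta_h[V]=\psi_h+\int V\,d\mu_h$, so that $\phi^\top\theta_h[V]=r_h+P_hV$. Call episode $k$ *accurate* if
$$\|\theta_{k,h}-\theta_h[V_{k,h+1}]\|_{\bar M_{k,h}}\le\beta\qquad\text{for all }h. \tag{8}$$
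Our induction hypothesis is the following.

**I($n$):** Episodes $1,\dots,n$ are accurate, $Q_1,\dots,Q_n$ are valid, and $\sum_{i\le n'}g_i\le2R$ for every $n'\le n$.

**Proposition 1 (Past errors).** *Let $\rho_{i,h}=(\hat v_{i,h}-v_{i,h})^2/(4H)$, so that $|\hat v_{i,h}-v_{i,h}|\le H+\rho_{i,h}$. Under I($n$), for each $h$,*
$$\sum_{i\le n}e_{i,h}\le5R,\qquad\sum_{i\le n}\rho_{i,h}\le22H^2R.$$

*Proof.* **Step 1 (Value errors).** By Lemma 6(ii), the conditional mean of $e_{i,h}$ at the start of episode $i$ is at most $2g_i+2/K$. By (E2) and (7),
$$\sum_{i\le n} e_{i,h}\le4R+2+2H\sqrt{K\iota}\le5R.$$

**Step 2 (SGD errors).** Fix $l\in\{1,2\}$ and suppress it in the notation. Let $z^*=\int(V^*_{h+1}/H)^l\,d\mu_h$. Then $\|z^*\|\le\sqrt d$ and $\phi_i^\top z^*=\bar y_i$. The update gives
$$\|z_{i+1}-z^*\|^2\le\|z_i-z^*\|^2-2\gamma(\hat y_i-y_i)(\phi_i^\top z_i-\bar y_i)+\gamma^2.$$
Since $y_i\in[0,1]$, clipping ensures $(\hat y_i-y_i)(\phi_i^\top z_i-\hat y_i)\ge0$. Telescoping therefore yields
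$$\sum_{i\le n}(\hat y_i-y_i)(\hat y_i-\bar y_i)\le\sqrt{dK}.$$
Next, $|\mathbb E_iy_i-\bar y_i|\le l\,e_i/H$. By (E2) and Step 1,
$$\sum_{i\le n}(y_i-\bar y_i)(\hat y_i-\bar y_i)\le\sqrt{K\iota}+5lR/H.$$
Adding the two displays and using (7), we get $\sum_{i\le n}(\hat y_i-\bar y_i)^2\le(1+5l)R/H$.

**Step 3 (Variances).** We have
$$|\hat v_i-v_i|\le H^2\big(|\hat y_i^{(2)}-\bar y_i^{(2)}|+2|\hat y_i^{(1)}-\bar y_i^{(1)}|\big).$$
By Cauchy–Schwarz, $\sum_{i\le n}(\hat v_i-v_i)^2\le5H^4(11+6)R/H=85H^3R$. Dividing by $4H$ proves the claim. ∎

**Proposition 2 (Regret so far).** *Under I($n$), $\sum_{i\le n}g_i\le R$.*

*Proof.* Sums in this proof run over $i\le n$ and $h\le H$. Let $U=\sum u_{i,h}$.

**Step 1 (Unrolling).** By (5), (8) and (E1),
$$(Q_{i,h}-r_h-P_hV_{i,h+1})(s_{i,h},a_{i,h})\le\beta u_{i,h}+\beta\hat u_{i,h}\le3\beta u_{i,h}.$$
Since $\pi_i$ is greedy,
$$(V_{i,h}-V_h^{\pi_i})(s_{i,h})\le3\beta u_{i,h}+P_h(V_{i,h+1}-V_{h+1}^{\pi_i})(s_{i,h},a_{i,h}).$$
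Summing and applying (E2), we obtain
$$\sum_{i\le n}g_i\le3\beta U+2\sqrt{H^3K\iota}. \tag{9}$$

**Step 2 (Total variance).** We have $0\le P_hV^*_{h+1}\le V_h^*\le H$. So for any policy $\pi$,
$$\begin{aligned}\mathbb E^\pi\sum_h\big[P_h(V^*_{h+1})^2-(P_hV^*_{h+1})^2\big]&\le\mathbb E^\pi\sum_h\big[(V_h^*)^2-(P_hV^*_{h+1})^2\big]\\&\le2H\,\mathbb E^\pi\sum_h\big[V_h^*-P_hV^*_{h+1}\big]=2HV_1^*(s_1)\le2H^2.\end{aligned}$$
By (E2), $\sum v_{i,h}\le2H^2K+H^3\sqrt{K\iota}$. Together with Proposition 1 and (E1), this gives
$$\sum\omega_{i,h}^{-1}\le\sum(2H+v_{i,h}+\rho_{i,h})+2\kappa U\le4H^2K+23H^3R+2\kappa U.$$

**Step 3 (Summing the widths).** By Cauchy–Schwarz and Lemma 5,
$$U^2\le8dH\iota\,(4H^2K+23H^3R+2\kappa U).$$
The inequality $U^2\le a+bU$ implies $U\le\sqrt a+b$. Substituting $\kappa$, and using $H\le1/p$ and $m\ge441$, we find
$$U\le6\sqrt{d\iota H^3K}+130\,d\iota\sqrt{m\iota H^3R/p}.$$
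Then (9) and the inequality $ab\le(a^2+b^2)/2$ give
$$\begin{aligned}\sum_{i\le n}g_i&\le362\,\iota d\sqrt{H^3K}+7800\sqrt{R\,m\iota^4d^3H^3/p}\\&\le362\,\iota d\sqrt{H^3K}+\frac R2+3.1\cdot10^7\,\frac{m\iota^4d^3H^3}p\ \le\ R.\end{aligned}$$
∎

**Proposition 3 (The next plan).** *If I($n$) holds and $n<K$, then episode $k=n+1$ is accurate and $Q_k$ is valid.*

*Proof.* If no plan is made in episode $k$, nothing has changed and the claim holds. Otherwise we argue backward in $h$. Suppose $Q_k$ is valid from stage $h+1$, which is vacuous for $h=H$. Write $V=V_{k,h+1}$, $V^*=V^*_{h+1}$ and $M=\bar M_{k,h}$.

The cap $\bar Q$ is valid, since it is either the initial cap or one of $Q_1,\dots,Q_n$. Let $\bar V_l=\max_a\bar Q_l$. By (5), $V\le\bar V_{h+1}$.

**Step 1 (The new labels are close to optimal on old data).** We claim that
$$\sum_{i\le n}P_h|V-V^*|(s_{i,h},a_{i,h})\le7R-1. \tag{10}$$
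This is trivial for $n=0$. Otherwise let $2^t\le k<2^{t+1}$ and $n_0=2^t-1$, so that $1\le n_0\le n\le2n_0$. The cap has the smallest initial value among $Q_1,\dots,Q_{n_0}$. Hence
$$n\big(\bar V_1(s_1)-V_1^*(s_1)\big)\le\frac n{n_0}\sum_{i\le n_0}g_i\le4R.$$
By Lemma 6(i), $\sum_{i\le n}(V_1^*-V_1^{\pi_i})(s_1)\le2R+1$. Applying Lemma 6(ii) to $\bar Q$ and each $\pi_i$, we get
$$\sum_{i\le n}\mathbb E^{\pi_i}|\bar V_{h+1}-V^*|\le6R+2.$$
Now $|V-V^*|\le|\bar V_{h+1}-V^*|+(V^*-V)_+$. So Lemma 6(i), applied to $Q_k$ at stage $h+1$, gives
$$\sum_{i\le n}\mathbb E^{\pi_i}|V-V^*|\le6R+3.$$
By (A1), the left side of (10) differs from this sum by
$$\Big\langle\sum_{i\le n}\big(\phi_{i,h}-\mathbb E^{\pi_i}\phi(s_h,a_h)\big),\ \int|V-V^*|\,d\mu_h\Big\rangle.$$
By (E2) and (A2), this is at most $2\sqrt{dK\iota}\cdot H\sqrt d$, however $V$ depends on the data. Now (7) proves (10).

**Step 2 (Error decomposition).** From (4) and the definition of $M$,
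$$M\big(\theta_{k,h}-\theta_h[V]\big)=\sum_{i\le n}\omega_i\phi_iY_i(V)-H^{-2}\theta_h[V].$$
Since $\|\theta_h[V]\|\le H\sqrt d$, the last term has $M^{-1}$-norm at most $\sqrt d$. Hence, for some $x_0$ with $\|x_0\|_M\le1$,
$$\|\theta_{k,h}-\theta_h[V]\|_M\le\sqrt d+\sum_{i\le n}\omega_i\,x_0^\top\phi_i\,Y_i(V).$$
By (6), $\|x_0\|\le H$. Choose $x\in\mathcal N$ and $V'\in\mathcal V_h$ within $1/W$ of $x_0$ and $V$. Replacing $(x_0,V)$ by $(x,V')$ changes the sum by at most $4K/(pW)\le1$. Moreover $\|x\|_M\le2$, and (10) holds for $V'$ with right side $7R$.

For $i\le n$ we have $\bar M_{i,h}\preceq M$, so $|x^\top\phi_i|\le2u_i\le2\hat u_i$. By the definition of $\omega_i$, every indicator $I_i$ equals one. Since $Y_i(V')=Y_i(V^*)+(\xi_i/p)\,\eta_i(V'-V^*)$, we conclude that
$$\|\theta_{k,h}-\theta_h[V]\|_M\le1+\sqrt d+\sum_{i\le n}X_i+\sum_{i\le n}X_i', \tag{11}$$
where $X_i$ and $X_i'$ are formed from $(x,V')$.

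**Step 3 (Bounding the two martingales).** We have $\sum_{i\le n} Z_i\le\|x\|_M^2\le4$. So (E4) gives
$$\sum_{i\le n}\omega_i(x^\top\phi_i)^2\le9.$$
Write $Y_i(V^*)=\eta_i(V^*)+(1-\xi_i/p)(\Delta_i-\eta_i(V^*))$, and note that
$$\Delta_i-\eta_i(V^*)=(V_{i,h+1}-V^*)(s_{i,h+1})-(Q_{i,h}-Q_h^*)(s_{i,h},a_{i,h}).$$
The factor $1-\xi_i/p$ is independent of the next state, has mean zero, and has variance at most $1/p$. Therefore
$$\mathbb E_iY_i(V^*)^2\le v_i+\frac{2He_i}p\le\frac1{\omega_i}+\rho_i+\frac{2He_i}p.$$
Using $\omega_i|x^\top\phi_i|\le2/\kappa$, Proposition 1 and $H\le1/p$, we obtain
$$\sum_{i\le n}\mathbb E_iX_i^2\le9+\frac4{\kappa^2}\Big(22H^2R+\frac{10HR}p\Big)\le9+\frac2{m\iota}\le10.$$
Similarly, by (10) for $V'$,
$$\sum_{i\le n}\mathbb E_i(X_i')^2\le\frac4{\kappa^2}\cdot\frac Hp\cdot7R\le\frac1{2m\iota}.$$
Thus (E4) gives $\sum X_i\le13\sqrt{d\iota}$ and $\sum X_i'\le4\sqrt{d\iota}$. The right side of (11) is then at most $18\sqrt{d\iota}\le\beta$. This is (8) at stage $h$.

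**Step 4 (Validity).** Let $s\notin\mathcal B_h$ and $\phi=\phi(s,a)$. By Step 3 and the definition of $\mathcal B_h$,
$$\phi^\top\theta_{k,h}+\beta\|S_{k,h}\phi\|\ge(r_h+P_hV)(s,a).$$
Also $\bar Q_h(s,a)\ge(r_h+P_h\bar V_{h+1})(s,a)\ge(r_h+P_hV)(s,a)$. By (5), $Q_k$ is valid from stage $h$. ∎

### 6.4 Proof of Theorem 1

The statement I(0) is vacuous. Suppose I($n$) holds with $n<K$. Proposition 3 gives accuracy and validity in episode $n+1$. Proposition 2 gives $\sum_{i\le n+1}g_i\le R+H\le2R$. So I($n+1$) holds.

Hence I($K$) holds. Lemma 6(i) and Proposition 2 now yield
$$\mathrm{Reg}(K)\le\sum_{k\le K}g_k+KH/W\le R+1.$$
∎

### 6.5 Proof of Theorem 2

**Step 1 (Acting and updating).** Each $Q_h$ has $O(\iota)$ pieces, and each piece requires $m+1$ inner products per action. Evaluating $Q_h(s,\cdot)$ therefore costs $O(m\iota N(s))$. The weight and the TD and SGD updates cost no more. The total over all episodes is $O(m\iota N)$.

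**Step 2 (Size of the buffers).** Let $N'=\sum_{k,h}\xi_{k,h}\big(N(s_{k,h})+N(s_{k,h+1})\big)$. Each summand is at most $4Ad$. Condition on the history just before each coin toss, and apply (M3b) with $\ell=\iota$. With probability at least $1-2/W\ge1-\delta/2$,
$$N'\le4pN+4Ad\iota,\qquad\sum_{k,h}\xi_{k,h}\le2pKH+\iota.$$
Updating $M_h$ and $c_h$ for a stored transition costs $O(1+\|\phi\|_0^2)$. Storing and updating thus cost $O(dN')$ in total.

**Step 3 (Planning).** One plan spends $O(m\iota N')$ operations on the sums in (4), and $O(H(d^3+md^2))$ on factorizations and sketches. By Lemma 5 there are at most $3dH\iota$ plans. Adding the three contributions proves the theorem. ∎

### 6.6 Proof of Theorem 4

At each stage $h\ge2$, let the state be a fresh uniform pair $(a^*,j^*)\in[A]\times\{2,\dots,d\}$. Let $s_1$ be any fixed pair. With $\mathbf e_j$ the standard basis vectors, set
$$\phi(s,a)=\frac{\mathbf e_1+\mathbf 1\{a=a^*\}\,\mathbf e_{j^*}}{\sqrt2},\qquad\mu_h=\sqrt2\,\mathrm{Unif}\cdot\mathbf e_1,\qquad\psi_h=\sum_{j\ge2}\mathbf e_j.$$
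Assumptions (A1)–(A3) hold. Action $a^*$ earns $1/\sqrt2$, and all other actions earn zero.

Outside the first column, the feature array has $F=A(d-1)$ entries, exactly one of which is nonzero. Fix a step with $h\ge2$, and condition on the past and on the learner's coins. Suppose the learner would query $n$ distinct entries among these $F$ before acting, if all answers were zero.

The learner finds the nonzero entry with probability $n/F$, and its expected number of queries is
$$\bar n\ge\sum_{t=1}^n\Big(1-\frac{t-1}F\Big)\ge\frac n2.$$
If it finds nothing, it plays a fixed action. So it plays $a^*$ with probability at most $1/2+2\bar n/F$.

Let $T$ be the expected total number of queries. Summing over steps, the expected regret is at least $\big(K(H-1)/2-2T/F\big)/\sqrt2$. If this is at most $K(H-1)/8$, then $T\ge K(H-1)F/8$. ∎

## 7 Conclusions and future work

With a fixed or i.i.d. initial state, minimax regret in a linear MDP costs no more computation than reading the features, up to logarithmic factors. Each transition is used once in a TD update. A small uniform sample then corrects these updates, because the total correction is bounded in terms of the regret.

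Several questions remain. Our time bound is amortized, and we have not bounded the cost of every individual step. Adversarial initial states would need a different cap. The constants in (3) are too large for practical tuning, and we do not know whether the additive term $d^4H^4$ can be removed.
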